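# Covariance estimation for sparse processes whose support changes from one trajectory to the next

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the covariance matrix of a process from $N$ independent trajectories observed in Gaussian white noise of known level. Each trajectory is a combination of $s$ functions from a dictionary of size $M$. In contrast with group Lasso estimation and sparse PCA, these functions may change with the trajectory. For every dictionary, we construct estimators whose error bounds do not involve the number of design points. Put $d=s\log(eM/s)$. If the covariance is bounded, each trajectory has energy $O(d)$ and $N\ge d^2$, the squared errors are at most of order $d/\sqrt N$ in operator norm and $d^{3/2}/\sqrt N$ in Frobenius norm. When the design and the dictionary are polynomially large in $N$, both rates are minimax for the least favourable dictionary. These general estimators are not computationally efficient. For an orthonormal basis in high dimension, the minimax rate in operator norm is attained in polynomial time. The minimax rate in Frobenius norm is not, under the planted clique conjecture.

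**Subject Class. MSC-2020:** 62H12, 62H25, 62C20

## 1 Introduction

Consider a centered real process $X$ and fixed design points $t_1,\dots,t_n$. We identify $X$ with the vector $(X(t_1),\dots,X(t_n))^\top$. The data are
$$\widetilde X_i=X_i+\mathcal E_i,\qquad i=1,\dots,N,\tag{1.1}$$
where the $X_i$ are independent copies of $X$, and the $\mathcal E_i$ are independent $\mathcal N(0,I_n)$ vectors, independent of the $X_i$. Any known noise covariance reduces to this case by adding noise and rescaling. The aim is to estimate $\Sigma=\mathbb E XX^\top$ when $n$ is much larger than $N$. The noiseless and noisy sample covariance matrices are
$$S=\frac1N\sum_i X_iX_i^\top,\qquad \widetilde S=\frac1N\sum_i\widetilde X_i\widetilde X_i^\top .$$

Bigot, Biscay, Loubes and Muñiz-Alvarez (2011) proposed to exploit a sparse expansion of $X$ in a large dictionary. They obtained oracle inequalities for a group Lasso estimator under a coherence condition. In their analysis, sparsity means that one small set of functions serves for all trajectories. The same is true of the spiked models of sparse PCA (Johnstone and Lu, 2009; Birnbaum et al., 2013). For these models, Cai, Ma and Wu (2013, 2015) found the minimax rates, and Berthet and Rigollet (2013) and Wang, Berthet and Samworth (2016) identified computational barriers. Another line of work assumes that the rows of $\Sigma$ are sparse (Bickel and Levina, 2008; Cai and Zhou, 2012).

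Many sparse processes fit neither description. A curve with a few jumps at random locations is sparse in the Haar basis, but its active wavelets move with the jumps. Every function of the dictionary may then be used by some trajectory, and $\Sigma$ may have full rank and no zero entry. It is therefore natural to ask whether sparsity of the trajectories is enough, by itself, to estimate $\Sigma$.

In this paper we show that it is enough, for any dictionary, and we determine how many trajectories are needed. Let $d=s\log(eM/s)$, the usual order of the squared error in denoising one trajectory. For processes with $\|\Sigma\|_2\le1$ and energy $O(d)$, about $d^2$ trajectories suffice in operator norm and about $d^3$ in Frobenius norm. For suitable large dictionaries, neither number can be reduced.

For an orthonormal basis, with $n$ at least a suitable power of $N$, we also treat polynomial-time estimators. The table gives the sample sizes needed for a small constant error, up to logarithmic or $s^{o(1)}$ factors. The two starred lower bounds rest on the planted clique conjecture. The first row is known, and the second is proved here.

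| | operator norm | operator norm, polynomial time | Frobenius norm | Frobenius norm, polynomial time |
|---|---|---|---|---|
| common support | $s$ | $s^2$ (*) | $s^2$ | $s^2$ |
| changing support | $s^2$ | $s^2$ | $s^3$ | $s^4$ (*) |

Thus the $s^2$ barrier of sparse PCA becomes a statistical one, and a computational barrier appears in the other norm.

The squared errors decay as $N^{-1/2}$. This exponent also occurs for an eigenvector in an $\ell_1$ ball (Vu and Lei, 2012), which is the closest earlier result that we know. The lower bounds there use Gaussian signals that are not $s$-sparse, so they do not apply to our model. Collier and Dalalyan (2017) study a related problem, the estimation of a sum of noisy vectors most of which vanish.

Section 2 defines the estimators. Section 3 gives upper and lower bounds and a comparison with the standard Lasso. Section 4 applies the results to PCA. The proofs are collected in the Appendix.

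## 2 Model and definition of the estimators

Let $\mathbf G$ be the $n\times M$ matrix of the dictionary functions at the design points. No condition is imposed on it. For $1\le s\le M$, our model is that almost surely
$$X\in K_s:=\{\mathbf Ga:\ a\in\mathbb R^M\text{ has at most }s\text{ non-zero entries}\}.$$

Write $|\cdot|$ for the Euclidean norm, and $P_J$ for the orthogonal projector onto the span of the columns of $\mathbf G$ indexed by $J$. We use the pair of dual norms
$$\|z\|_\flat=\max\Big\{\max_{|J|\le 2s}|P_Jz|,\ \frac{|z|}{\sqrt n}\Big\},\qquad \|u\|_\sharp=\sup_{\|z\|_\flat\le1}\langle u,z\rangle .\tag{2.1}$$
For a matrix with columns $\mathbf B_i$, put $\|\mathbf B\|_\flat^2=\sum_i\|\mathbf B_i\|_\flat^2$, and define $\|\mathbf B\|_\sharp$ likewise. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. In this section $K=K_s$, and $D$ is a large constant multiple of $d$.

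We first duplicate the data by adding and subtracting noise, as in Nemirovski (2000) and Cai, Ma and Wu (2013). Draw independent $g_i\sim\mathcal N(0,I_n)$. Let $\mathbf X$ and $\mathbf Y^\pm$ be the $n\times N$ matrices with columns $X_i/\sqrt N$ and $(\widetilde X_i\pm g_i)/\sqrt N$. Then $\mathbf Y^\pm=\mathbf X+\mathbf Z^\pm$, where $\mathbf Z^+$ and $\mathbf Z^-$ are independent with i.i.d. $\mathcal N(0,2/N)$ entries. Define two sets of $n\times N$ matrices:
$$\mathcal A=\{\mathbf A:\ \sqrt N\mathbf A_i\in K\text{ for all }i,\ \|\mathbf Y^--\mathbf A\|_\flat\le4\sqrt D\},\qquad \mathcal R=\{\mathbf B:\ \|\mathbf B\|_\sharp\le9\sqrt D\}.$$

An element $\mathbf A$ of $\mathcal A$ is a family of denoised trajectories. With the residual $\mathbf R=\mathbf X-\mathbf A$,
$$S=\mathbf A\mathbf A^\top+\mathbf R\mathbf A^\top+\mathbf A\mathbf R^\top+\mathbf R\mathbf R^\top .$$
The residual need not shrink as $N$ grows, and it cannot be recovered column by column. We estimate only the two products in which it appears, from
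$$\mathbf U=\mathbf Y^+-\mathbf A,\qquad \mathbf Q=\mathbf U\mathbf U^\top-2I_n .$$
Our two general estimators have the form
$$\widehat\Sigma=\mathbf A\mathbf A^\top+\mathbf R'\mathbf A^\top+\mathbf A\mathbf R'^\top+\mathbf R''\mathbf R''^\top,\tag{2.2}$$
and are set to zero if $\mathcal A$ is empty.

**Frobenius norm.** For $\widehat\Sigma_F$, let $\mathbf A$ minimize $\|\mathbf A\mathbf A^\top\|_F$ over $\mathcal A$, and take
$$\mathbf R'\in\operatorname*{argmin}_{\mathbf B\in\mathcal R}\|(\mathbf U-\mathbf B)\mathbf A^\top\|_F,\qquad \mathbf R''\in\operatorname*{argmin}_{\mathbf B\in\mathcal R}\|\mathbf Q-\mathbf B\mathbf B^\top\|_F .$$

**Operator norm.** For $\widehat\Sigma_{\rm op}$, let $\mathbf A$ minimize $\|\mathbf A\|_2$ over $\mathcal A$. Put
$$\delta=D/\sqrt N,\qquad T=\{u:\ |u|\le1,\ \|u\|_\sharp\le18N^{1/4}\},$$
and take
$$\mathbf R'\in\operatorname*{argmin}_{\mathbf B\in\mathcal R}\ \sup_{u\in T}|\mathbf A(\mathbf U-\mathbf B)^\top u|,\qquad \mathbf R''\in\operatorname*{argmin}_{\mathbf B\in\mathcal R}\Big\{\sup_{u\in T}|u^\top(\mathbf Q-\mathbf B\mathbf B^\top)u|+\sqrt\delta\,\|\mathbf B\|_2\Big\}.$$

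**Orthonormal basis.** After a rotation, $\mathbf G=I_n$, and there is an explicit estimator that does not use $s$. Put $\tau^2=8\log(nN)$, write $\widetilde X_{ij}$ for coordinate $j$ of $\widetilde X_i$, and set
$$\hat v_j=\frac1N\sum_i\min(\widetilde X_{ij}^2,16\tau^2)-1,\qquad \hat J=\{j:\ \hat v_j\ge6\tau/\sqrt N\}.$$
Let $\hat X_{ij}=\widetilde X_{ij}$ if $j\in\hat J$ or $|\widetilde X_{ij}|>2\tau$, and $\hat X_{ij}=0$ otherwise. Define
$$\widehat\Sigma_{\rm th}=\frac1N\sum_i\hat X_i\hat X_i^\top-P_{\hat J}.\tag{2.3}$$
The set $\hat J$ is a clipped version of the variance selection of Johnstone and Lu (2009). It keeps coordinates that are often active. The entrywise threshold keeps large coefficients on coordinates that are rarely active.

## 3 Consistency and optimality of the estimators

### 3.1 Notations and main assumptions

The letters $C$ and $c$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The estimators (2.2) make sense for any closed set $K$ and any pair of dual norms. Their analysis uses only the following property.

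**Assumption 1.** The set $K\subset\mathbb R^n$ is closed, $\|\cdot\|_\flat\le|\cdot|$, and $D\ge1$. Moreover $\mathbb E\|g\|_\flat^2\le D$ for $g\sim\mathcal N(0,I_n)$, and
$$\|x-x'\|_\sharp\le\|x-x'\|_\flat+\sqrt D\qquad\text{for all }x,x'\in K .$$

**Proposition 1.** *Assumption 1 holds in the following cases.*

1. *$K=K_s$ for any dictionary, with the norms (2.1) and any $D\ge Cd$.*
2. *$K=K_s+\{\mathbf Gb:\|b\|_{\ell_1}\le\sqrt D/4\}$ for any dictionary with unit columns, with the same norms and $D$.*
3. *$K$ is the set of $p\times p$ matrices of rank at most $r$, with suitable norms and any $D\ge Crp$.*

The second case allows trajectories that are only approximately sparse. For minimax statements we use the following class.

**Definition 1.** For $1\le\lambda\le d$, let $\mathcal P(\mathbf G,s,\lambda)$ be the set of centered laws on $K_s$ such that
$$|X|^2\le2d\ \text{ a.s.},\qquad\|\Sigma\|_2\le\lambda,\qquad\|\Sigma\|_F\le\lambda+\sqrt d .$$
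Let $\mathfrak R_{\rm op}(\mathbf G,s,\lambda)$ be the infimum of the numbers $r$ for which some, possibly randomized, estimator satisfies $\|\widehat\Sigma-\Sigma\|_2^2\le r$ with probability at least $0.9$ under every law in this class. Define $\mathfrak R_F$ likewise with the Frobenius norm.

### 3.2 An inequality for the Frobenius norm

The upper bounds compare the estimators with $S$, which an observer without noise would compute. They hold conditionally on the trajectories, with no assumption on their law or amplitude.

**Theorem 1.** *Under Assumption 1, for any fixed $X_1,\dots,X_N\in K$, with probability at least $1-5e^{-D}$,*
$$\|\widehat\Sigma_F-S\|_F^2\le C\,\frac D{\sqrt N}\Big(\|S\|_F+\sqrt D+\frac D{\sqrt N}\Big).$$

The norm is not normalized by $n$. Neither $n$ nor the coherence of the dictionary enters the bound.

### 3.3 Inequalities for the operator norm

**Theorem 2.** *Under Assumption 1, for any fixed $X_1,\dots,X_N\in K$, with probability at least $1-5e^{-D}$,*
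$$\|\widehat\Sigma_{\rm op}-S\|_2^2\le C\Big((1+\|S\|_2)\frac D{\sqrt N}+\frac{D^2+\operatorname{tr}S}{N}\Big).$$

The reason is that a direction in which the residuals have variance at least $\delta$ is a weighted average of those residuals. Its $\sharp$-norm is therefore $O(\sqrt{D/\delta})$. Such directions form a set of squared Gaussian width $O(D^2/\delta)$, whatever $n$ is. Balancing $\delta$ against $D^2/(\delta N)$ gives the rate.

In an orthonormal basis, the explicit estimator improves the logarithmic factor when $\log(nN)\asymp\log(en/s)$.

**Theorem 3.** *Let $\mathbf G=I_n$ and $N\ge8\log(nN)$, and put $\delta_0=s\sqrt{8\log(nN)/N}$. For any fixed $X_1,\dots,X_N\in K_s$, with probability at least $1-9/n$,*
$$\|\widehat\Sigma_{\rm th}-S\|_2^2\le C\Big((1+\|S\|_2)\delta_0+\delta_0^2+\frac{\operatorname{tr}S}N\Big).$$

### 3.4 Minimax rates

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. If $s\ge2$, $1\le\lambda\le d$, $N\ge d^2$, $n\ge d\sqrt N$ and $M\ge N^{C_0}$, then*
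$$\sup_{\mathbf G}\mathfrak R_{\rm op}(\mathbf G,s,\lambda)\asymp\frac{\lambda d}{\sqrt N},\qquad\sup_{\mathbf G}\mathfrak R_F(\mathbf G,s,\lambda)\asymp\frac{(\lambda+\sqrt d)\,d}{\sqrt N},$$
*where the suprema are over all $n\times M$ matrices.*

For the lower bounds we show that, after noise is added, sparse processes in a random dictionary can imitate dense Gaussian models. In operator norm, the imitated model has dimension of order $d\sqrt N$.

The exponents are not caused by ill-conditioned dictionaries, since they persist in an orthonormal basis.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. If $s\ge2$, $1\le\lambda\le d$, $n\ge N^2$ and $N\ge C_0(s^2\log n+\log^3n)$, then*
$$\mathfrak R_{\rm op}(I_n,s,\lambda)\asymp\lambda s\sqrt{\frac{\log n}N},$$
*and $\widehat\Sigma_{\rm th}$ attains this rate. If also $N\ge s^3$, then*
$$c\,\frac{s^{3/2}}{\sqrt N}\le\mathfrak R_F(I_n,s,1)\le C\,\frac{(s\log n)^{3/2}}{\sqrt N}.$$

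### 3.5 Comparison with the standard Lasso

For $\mathbf G=I_n$, the standard Lasso $\widehat\Sigma_L$ soft-thresholds the entries of $\widetilde S-I_n$. Its bound below exceeds the minimax rate by a factor of about $\sqrt s$. We show that this loss is essentially unavoidable in polynomial time. Algorithms may use real arithmetic and draw Gaussian variables; Ma and Wu (2015) discuss the discretization of such models.

**Assumption 2 (planted clique conjecture).** Fix any $\gamma\in(0,1/2)$. No randomized polynomial-time test distinguishes the random graph $G(\nu,1/2)$ from the same graph with a random clique of size $\lceil\nu^{1/2-\gamma}\rceil$, with error probabilities summing to at most $1/2$ for all large $\nu$.

**Theorem 6.** *(a) Under the conditions of the first part of Theorem 5, the Lasso with threshold $C\sqrt{\log n/N}$ satisfies*
$$\|\widehat\Sigma_L-\Sigma\|_F^2\le C'\,\frac{s^2\log^{3/2}n}{\sqrt N}$$
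*with probability at least $0.9$ under every law in $\mathcal P(I_n,s,1)$, for suitable absolute constants $C,C'$.*

*(b) Fix $\alpha\in(0,1/2)$ and $\eta>0$, and let $s=\lceil N^\alpha\rceil$ and $n=N^2$. Under Assumption 2, no randomized polynomial-time estimator satisfies*
$$\|\widehat\Sigma-\Sigma\|_F^2\le s^2N^{-1/2-\eta}$$
*with probability at least $0.9$ under every law in $\mathcal P(I_n,s,1)$, for all large $N$.*

## 4 An application to sparse PCA

Let $v$ be the leading eigenvector of $\Sigma$. Restrict $\mathcal P(\mathbf G,s,\lambda)$ to laws whose two largest eigenvalues differ by at least $\lambda/8$. Define $\mathfrak R_{\rm PCA}$ on this class as in Definition 1, with the loss $\sin^2\angle(\hat v,v)$.

**Corollary 1.** *Under the conditions of Theorem 4 and of the first part of Theorem 5, respectively,*
$$\sup_{\mathbf G}\mathfrak R_{\rm PCA}(\mathbf G,s,\lambda)\asymp\frac d{\lambda\sqrt N},\qquad\mathfrak R_{\rm PCA}(I_n,s,\lambda)\asymp\frac s\lambda\sqrt{\frac{\log n}N}.$$
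*The second rate is attained in polynomial time.*

With a common support in an orthonormal basis, the rate is $d/(\lambda N)$ (Cai, Ma and Wu, 2015). A changing support thus halves the exponent of $N$, even when the eigenvalue is well separated.

Two questions remain open. We have no efficient version of $\widehat\Sigma_{\rm op}$ for redundant dictionaries. We have also assumed the noise covariance known, whereas Bigot et al. (2011) use only its operator norm and accept a bias.

## Appendix A

### A.1 Notations and standard tools

The Gaussian width of a set $T_0$ is $w(T_0)=\mathbb E\sup_{u\in T_0}\langle g,u\rangle$. Under Assumption 1, duality gives
$$\|\mathbf B\|_F\le\|\mathbf B\|_\sharp,\qquad\langle\mathbf A,\mathbf B\rangle\le\|\mathbf A\|_\flat\|\mathbf B\|_\sharp .$$

**Lemma 1.** *Let $\mathbf Z$ be $n\times N$ with i.i.d. $\mathcal N(0,\sigma^2/N)$ entries, $\sigma^2\le2$. Let $T_0$ be a symmetric subset of the Euclidean unit ball with $w(T_0)\le\omega$.*

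*(i) For a fixed matrix $\mathbf B$ with $N$ columns, with probability at least $1-e^{-\omega^2}$,*
$$\sup_{u\in T_0}|\mathbf B\mathbf Z^\top u|\le C(\omega\|\mathbf B\|_2+\|\mathbf B\|_F)/\sqrt N .$$

*(ii) With probability at least $1-2e^{-\omega^2}$,*
$$\sup_{u\in T_0}|u^\top(\mathbf Z\mathbf Z^\top-\sigma^2I)u|\le C(\omega/\sqrt N+\omega^2/N).$$

Part (i) is Chevet's inequality with Gaussian concentration. Part (ii) follows from the tail form of the matrix deviation inequality. See Vershynin (2018, Sections 8.7 and 9.1).

**Lemma 2.** *Let $\theta$ be uniform on $\{1,\dots,q\}^p$, with $q\ge2$ and $p\log q\ge17$. The data are $N$ independent draws from $P_\theta$. Suppose that $N\,\mathbb E\,\mathrm{KL}(P_\theta\|P_0)\le(p\log q)/24$ for some $P_0$. Then any estimator of $\theta$ has more than $p/4$ wrong coordinates with probability at least $1/2$.*

*Proof.* By Chernoff's bound, a Hamming ball of radius $p/4$ has mass at most $q^{-p/6}$. The mutual information is at most $(p\log q)/24$. Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) bounds the probability of success by
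$$\frac{(p\log q)/24+\log2}{(p\log q)/6}\le\frac12 .\qquad\square$$

### A.2 Proof of Proposition 1

If $u$ lies in the span of $2s$ columns, then $\langle u,z\rangle\le|u|\,\|z\|_\flat$ for all $z$. Hence $\|u\|_\sharp\le|u|=\|u\|_\flat$. The maximum in (2.1) can be restricted to at most $(eM/s)^{2s}$ projectors of rank at most $2s$. Chi-square tails and a union bound give $\mathbb E\|g\|_\flat^2\le Cd$. This proves case 1.

In case 2, $x-x'=u+u'$ with $u$ as above and $\|u'\|_\flat\le\|u'\|_\sharp\le\sqrt D/2$. Hence
$$\|x-x'\|_\sharp\le\|u\|_\flat+\sqrt D/2\le\|x-x'\|_\flat+\sqrt D .$$

In case 3, let $\|z\|_\flat$ be the Euclidean norm of the $\min(2r,p)$ largest singular values of $z$. If $u$ has rank at most $2r$, von Neumann's trace inequality gives $\|u\|_\sharp\le|u|=\|u\|_\flat$. Also $\mathbb E\|g\|_\flat^2\le2r\,\mathbb E\|g\|_2^2\le Crp$. $\square$

### A.3 Proof of Theorem 1

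We have $\mathbb E\|\mathbf Z^-\|_\flat^2\le2D$. By Gaussian concentration, $\mathbf X\in\mathcal A$ with probability at least $1-e^{-ND}$. On this event, Assumption 1 and Minkowski's inequality give, for every $\mathbf A\in\mathcal A$,
$$\|\mathbf R\|_\sharp\le\|\mathbf X-\mathbf A\|_\flat+\sqrt D\le9\sqrt D,\qquad\text{so }\mathbf R\in\mathcal R .\tag{A.1}$$
We condition on $\mathbf Y^-$ in this event and write $\mathbf Z=\mathbf Z^+$. Then $\mathbf A$ and $\mathbf R$ are fixed, $\mathbf U=\mathbf R+\mathbf Z$, and
$$\mathbf W:=\mathbf Q-\mathbf R\mathbf R^\top=(\mathbf Z\mathbf Z^\top-2I)+\mathbf Z\mathbf R^\top+\mathbf R\mathbf Z^\top .$$
With $\Delta=\mathbf R'-\mathbf R$ and $\mathbf E=\mathbf R''\mathbf R''^\top-\mathbf R\mathbf R^\top$,
$$\widehat\Sigma-S=\Delta\mathbf A^\top+\mathbf A\Delta^\top+\mathbf E .\tag{A.2}$$

The choice of $\mathbf A$ gives $\|\mathbf A\mathbf A^\top\|_F\le\|S\|_F$. The triangle inequality for the Schatten 4-norm then gives $\|\mathbf R\mathbf R^\top\|_F\le4\|S\|_F$.

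*The linear term.* Comparing $\mathbf R'$ with $\mathbf R$ in its defining problem,
$$\|\Delta\mathbf A^\top\|_F^2\le2\langle\mathbf Z\mathbf A^\top\mathbf A,\Delta\rangle\le36\sqrt D\,\|\mathbf Z\mathbf A^\top\mathbf A\|_\flat .$$
Each column of $\mathbf Z\mathbf A^\top\mathbf A$ is an isotropic Gaussian vector, so
$$\mathbb E\|\mathbf Z\mathbf A^\top\mathbf A\|_\flat^2\le2D\|\mathbf A^\top\mathbf A\|_F^2/N .$$
This norm is $\|\mathbf A^\top\mathbf A\|_2$-Lipschitz in $\mathbf Z$. Hence, with probability at least $1-e^{-D}$,
$$\|\Delta\mathbf A^\top\|_F^2\le C\delta\|S\|_F .\tag{A.3}$$

*The quadratic term.* The same comparison gives $\|\mathbf E\|_F^2\le2\langle\mathbf W,\mathbf E\rangle$. We apply Lemma 1 to the unit ball of $\|\cdot\|_\sharp$, with $\omega=\sqrt D$. By part (ii), for all $\mathbf B\in\mathcal R$,
$$|\langle\mathbf Z\mathbf Z^\top-2I,\mathbf B\mathbf B^\top\rangle|\le C\|\mathbf B\|_\sharp^2\big(\sqrt{D/N}+D/N\big)\le C\delta(\sqrt D+\delta).$$
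Put $\mathbf L=(I+\mathbf R\mathbf R^\top)^{1/2}$. Then $\|\mathbf L^{-1}\mathbf R\|_2\le1$ and $\|\mathbf L^{-1}\mathbf R\|_F\le9\sqrt D$. Part (i), applied to $\mathbf L^{-1}\mathbf R$, gives
$$|u^\top\mathbf R\mathbf Z^\top u|\le C\sqrt{D/N}\,\|u\|_\sharp\,|\mathbf Lu|\qquad\text{for all }u .$$
Summing over the columns of $\mathbf B\in\mathcal R$,
$$|\langle\mathbf R\mathbf Z^\top,\mathbf B\mathbf B^\top\rangle|\le C\delta\|\mathbf L\mathbf B\|_F\le C\delta\big(\sqrt D+\langle\mathbf R\mathbf R^\top,\mathbf B\mathbf B^\top\rangle^{1/2}\big).$$
For $\mathbf B\in\{\mathbf R,\mathbf R''\}$, the last square root is at most $\|\mathbf R\mathbf R^\top\|_F+\|\mathbf E\|_F$. Therefore
$$\|\mathbf E\|_F^2\le C\delta\big(\|S\|_F+\sqrt D+\delta+\|\mathbf E\|_F\big).$$
Solving this inequality removes the last term, at the cost of a larger $C$. Now use (A.2) and (A.3). The failure probabilities sum to at most $5e^{-D}$. $\square$

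### A.4 Proof of Theorem 2

**Lemma 3.** *If $\mathbf B$ has $n$ rows and $\|\mathbf B\|_\sharp\le18\sqrt D$, there is an orthogonal projector $P$ such that $\|(I-P)\mathbf B\|_2\le\sqrt\delta$ and every unit vector in the range of $P$ belongs to $T$.*

*Proof.* Project onto the left singular vectors with singular value at least $\sqrt\delta$. A unit vector in the range is $u=\mathbf By$ with $|y|\le\delta^{-1/2}$. By Cauchy–Schwarz,
$$\|u\|_\sharp\le|y|\,\|\mathbf B\|_\sharp\le18\sqrt{D/\delta}=18N^{1/4}.\qquad\square$$

We condition as in Section A.3, so that (A.1) and (A.2) hold. Put $a=\|S\|_2^{1/2}$. Then
$$\|\mathbf A\|_2\le a,\qquad\|\mathbf R\|_2\le2a,\qquad\|\mathbf A\|_F\le\sqrt{\operatorname{tr}S}+9\sqrt D .$$
We apply Lemma 1 to $T$, with $\omega=18N^{1/4}\sqrt D=18\sqrt{N\delta}$. Since $D/N\le\delta$, with probability at least $1-4e^{-D}$,
$$\zeta_1:=\sup_{u\in T}|\mathbf A\mathbf Z^\top u|\le C\big((1+a)\sqrt\delta+\sqrt{\operatorname{tr}S/N}\big),$$
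$$\zeta_2:=\sup_{u\in T}|u^\top\mathbf Wu|\le C\big((1+a)\sqrt\delta+\delta\big).$$

The definition of $\mathbf R'$ gives $\sup_{u\in T}|\mathbf A\Delta^\top u|\le2\zeta_1$. Lemma 3, applied to $\Delta$, yields
$$\|\Delta\mathbf A^\top\|_2\le\|P\Delta\mathbf A^\top\|_2+a\sqrt\delta\le2\zeta_1+a\sqrt\delta .$$

The definition of $\mathbf R''$ gives
$$\sup_{u\in T}|u^\top\mathbf Eu|+\sqrt\delta\,\|\mathbf R''\|_2\le2\zeta_2+2a\sqrt\delta .$$
Apply Lemma 3 to the concatenation $[\mathbf R,\mathbf R'']$. For the resulting projector,
$$\|P\mathbf EP\|_2\le\sup_{u\in T}|u^\top\mathbf Eu|,\qquad\|(I-P)\mathbf E\|_2\le\sqrt\delta\,(2a+\|\mathbf R''\|_2).$$
As $\mathbf E$ is symmetric,
$$\|\mathbf E\|_2\le\|P\mathbf EP\|_2+2\|(I-P)\mathbf E\|_2\le4\zeta_2+8a\sqrt\delta .$$
The theorem follows from (A.2). $\square$

### A.5 Proof of Theorem 3

Put $\epsilon=\tau/\sqrt N\le1$, so that $\delta_0=s\epsilon$. Let $v_j=N^{-1}\sum_i\min(X_{ij}^2,9\tau^2)$. By Gaussian and chi-square tail bounds, with probability at least $1-6/n$, for all $i$ and $j$,
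$$|\mathcal E_{ij}|\le\tau,\qquad\Big|\frac1N\sum_i(\mathcal E_{ij}^2-1)\Big|\le2\epsilon,\qquad\Big|\frac1N\sum_{i:|X_{ij}|\le3\tau}X_{ij}\mathcal E_{ij}\Big|\le\epsilon\sqrt{v_j}.$$
The quantity $\min(\widetilde X_{ij}^2,16\tau^2)-\mathcal E_{ij}^2$ equals $X_{ij}^2+2X_{ij}\mathcal E_{ij}$ if $|X_{ij}|\le3\tau$. Otherwise it lies in $[3\tau^2,16\tau^2]$. Thus
$$v_j/6-8\epsilon\le v_j/3-2\epsilon\sqrt{v_j}-2\epsilon\le\hat v_j\le2v_j+2\epsilon\sqrt{v_j}+2\epsilon\le3v_j+3\epsilon .$$
It follows that $v_j\le84\epsilon$ outside $\hat J$, and that $\hat J$ lies in the deterministic set $J_0=\{j:v_j\ge\epsilon\}$. Since $\sum_jv_j\le9s\tau^2$, we have $|J_0|\le9N\delta_0$.

Let $\widehat{\mathbf X}$ and $\mathbf Z$ have columns $\hat X_i/\sqrt N$ and $\mathcal E_i/\sqrt N$. Write $\widehat{\mathbf X}=\mathbf X+P_{\hat J}\mathbf Z-\mathbf R$. The rows of $\mathbf R$ in $\hat J$ vanish. In the other rows, thresholding at $2\tau$ gives $N\mathbf R_{ji}^2\le\min(X_{ij}^2,9\tau^2)$. In particular the columns of $\mathbf R$ are $s$-sparse. By Cauchy–Schwarz, for a unit vector $u$,
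$$|\mathbf R^\top u|^2\le s\sum_ju_j^2\sum_i\mathbf R_{ji}^2\le84\delta_0 .$$

Apply Lemma 1 to the unit ball of $\mathbb R^{J_0}$, with $\omega^2=9N\delta_0\ge\tau^2$. With probability at least $1-3/n$,
$$\|P_{\hat J}(\mathbf Z\mathbf Z^\top-I)P_{\hat J}\|_2\le C(\sqrt{\delta_0}+\delta_0),\qquad\|P_{\hat J}\mathbf Z\mathbf X^\top\|_2\le C\big(\sqrt{\delta_0\|S\|_2}+\sqrt{\operatorname{tr}S/N}\big).$$
The first bound also gives $\|P_{\hat J}\mathbf Z\|_2\le C(1+\sqrt{\delta_0})$. Expanding $\widehat{\mathbf X}\widehat{\mathbf X}^\top-P_{\hat J}-S$ completes the proof. $\square$

### A.6 Proof of Theorem 4

*Upper bounds.* On the class,
$$\mathbb E\|S-\Sigma\|_F^2\le\mathbb E|X|^4/N\le4d^2/N,\qquad\operatorname{tr}S\le2d .\tag{A.4}$$
Since $d\le\sqrt N$, the bounds follow from Markov's inequality and Theorems 1 and 2.

The lower bounds use a tilted form of the soft covering lemma of information theory (Wyner, 1975; Han and Verdú, 1993).

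**Lemma 4.** *Let $0<\mu^2\le1/16$ and $\ell:=b\mu^2\le(\log L)/14$. Let $c_1,\dots,c_L$ be independent $\mathcal N(0,\mu^2I_b)$ vectors. For $h\in\mathbb R^b$, let $\Pi_h$ be the law on these vectors with weights proportional to $\exp(\langle h,c_j\rangle/\mu^2)$. If $|h|^2\le b\mu^4$, then*
$$\mathbb E\,\mathrm{TV}\Big(\Pi_h*\mathcal N(0,\tfrac12I),\ \mathcal N\big(h,(\mu^2+\tfrac12)I\big)\Big)\le L^{-1/4}.$$

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\frac12I)$, and $F$ the likelihood ratio of $\mathcal N(h,\mu^2I)$ to $\mathcal N(0,\mu^2I)$. The function $\hat p=L^{-1}\sum_jF(c_j)\varphi(\cdot-c_j)$ has as its mean the target density $p$. By Cauchy–Schwarz,
$$\Big(\mathbb E\int|\hat p-p|\Big)^2\le\int\frac{\operatorname{Var}\hat p}\varphi\le\frac1L\,\mathbb E\big[F(c_1)^2e^{2|c_1|^2}\big]\le\frac{e^{7\ell}}L\le L^{-1/2}.$$
Here we used $\mathbb EF(c_1)^4=e^{6|h|^2/\mu^2}\le e^{6\ell}$ and $\mathbb Ee^{4|c_1|^2}=(1-8\mu^2)^{-b/2}\le e^{8\ell}$. Normalizing $\hat p$ moves it in $L^1$ by $|1-\int\hat p|\le\int|\hat p-p|$. So the total variation distance is at most $\int|\hat p-p|$. $\square$

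*Common setting.* Taking $C_0$ large forces $N$ and $M/s$ to be large. For a value $\mu^2\le1/16$ chosen below, put
$$k=\lfloor s/2\rfloor,\quad L=\lfloor M/s\rfloor,\quad b=\Big\lfloor\frac{\log L}{14\mu^2}\Big\rfloor,\quad m=kb .$$
Then $b\ge\log L$ and
$$d/168\le m\mu^2\le d/28 .\tag{A.5}$$
Split $\mathbb R^m$ into $k$ blocks of size $b$. Give each block its own independent family of $L$ atoms, as in Lemma 4. For $h\in\mathbb R^m$, let $\Pi_h$ be the product of the laws of the blocks. It is carried by sums of $k$ atoms.

By Markov's inequality for $e^{4|c_1|^2}$, with probability at least $1-sL^{-3/7}$ all atoms in up to $2k$ blocks have squared norm at most $\frac12\log L$. Below, $\xi$ is an independent random sign.

*First family.* Take $\mu^2=N^{-1/2}/16$ and $h=\mu^2\theta$, with $\theta$ uniform on $\{\pm1\}^m$. Add one coordinate, and its basis vector as an atom. Let
$$X=\xi\,(\sqrt\lambda/2,\ V),\qquad V\sim\Pi_h .$$
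In the *ideal model*, $V\sim\mathcal N(h,\mu^2I)$ instead. By Lemma 4, the expected total variation distance between the two laws of $\widetilde X$ is at most $kL^{-1/4}$.

The ideal covariance is
$$\Sigma^0_\theta=ff^\top+\mu^2(0\oplus I_m),\qquad f=(\sqrt\lambda/2,\ h).$$
By (A.5), $|h|^2\le1/448$, so $\|\Sigma^0_\theta\|_F\le\lambda/2$. Revealing $\xi$ shows that the divergence of $N$ ideal observations from the model with $h=0$ is at most $N|h|^2/2=m/512$. Estimate $\theta$ by the signs in the first column of $\widehat\Sigma$. By Lemma 2, in the ideal model, with probability at least $1/2$,
$$\|\widehat\Sigma-\Sigma_\theta^0\|_2^2\ge\frac{\lambda\mu^4m}{16}\ge\frac{c\lambda d}{\sqrt N}.\tag{A.6}$$

*Second family.* Take $\mu^2=(d/N)^{1/4}/16$ and $\beta^2=\mu^2/(16m)$. The parameter is a uniform matrix $\theta\in\{\pm\beta\}^{m\times m}$. Use two copies of $\mathbb R^m$ with independent atoms, and let
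$$X=\xi\,(U,V),\qquad U\sim\Pi_0,\qquad V\mid U\sim\Pi_{\theta U}.$$
In the ideal model, $U\sim\mathcal N(0,\mu^2I)$ and $V\mid U\sim\mathcal N(\theta U,\mu^2I)$. We pass to it in two steps.

First we replace the conditional law of $V$. Averaged over the atoms, $U$ is $\mathcal N(0,\mu^2I)$. So $|U|^2\le2m\mu^2$ except with probability $e^{-cm}$. Given such a $U$, the coordinates of $\theta U$ are independent and sub-Gaussian with variance proxy $\mu^4/8$. Each block of $\theta U$ thus has squared norm at most $b\mu^4$, except with probability $e^{-cb}$. Also, $\theta U$ is independent of the atoms used for $V$. By Lemma 4, this replacement changes the law of $\widetilde X$ by at most $CsL^{-c}$ in expected total variation.

Next we replace the law of $U$. A net argument gives $\|\theta\|_2\le1$ except with probability $e^{-cm}$. In that case $B=\binom I\theta$ satisfies $BB^\top\preceq2I$. Let $Z'\sim\mathcal N(0,\frac12I)$. The noisy version of $(U,V)$ can be generated from $U+Z'$, by applying $B$ and adding independent Gaussian noise of covariance
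$$\operatorname{diag}\big(I,(1+\mu^2)I\big)-\tfrac12BB^\top\succeq0 .$$
By Lemma 4 with $h=0$, the second replacement costs at most $kL^{-1/4}+e^{-cm}$.

The ideal model is Gaussian, with
$$\Sigma^0_\theta=\mu^2\begin{pmatrix}I&\theta^\top\\\theta&I+\theta\theta^\top\end{pmatrix}.$$
If $\|\theta\|_2\le1$, then $\|\Sigma_\theta^0\|_2\le3/16$ and $\|\Sigma_\theta^0\|_F^2\le d/16$.

Recall that $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The mean divergence of $N$ ideal observations from $\mathcal N(0,(1+\mu^2)I)^{\otimes N}$ is therefore at most
$$\tfrac N2\,\mathbb E\|\Sigma_\theta^0-\mu^2I\|_F^2\le\tfrac N2\mu^4(2m^2\beta^2+2m^3\beta^4)\le\tfrac3{32}N\mu^6m\le\frac{m^2\log2}{24},$$
where the last step uses (A.5). Estimate $\theta$ from the signs of the off-diagonal block. By Lemma 2, in the ideal model, with probability at least $1/2$,
$$\|\widehat\Sigma-\Sigma_\theta^0\|_F^2\ge\frac{\mu^4\beta^2m^2}4=\frac{\mu^6m}{64}\ge\frac{cd^{3/2}}{\sqrt N}.\tag{A.7}$$

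*Return to the sparse model.* Each family uses at most $M$ atoms and at most $d\sqrt N\le N$ coordinates. We pad with repeated atoms and zero coordinates.

Let $\eta_\theta$ be the total variation distance between the sparse and ideal laws of one observation. For $C_0$ large, its mean over $\theta$ and the atoms is at most $N^{-8}$. We can therefore fix a dictionary for which $|X|^2\le\lambda/4+d/2$ always, and $\mathbb E_\theta\eta_\theta\le2N^{-8}$. For at least $98\%$ of the parameters, $\eta_\theta\le200N^{-8}$ and, in the second family, $\|\theta\|_2\le1$.

For such a parameter, couple the two observations $Y$ and $Y^0$ optimally on the coordinates in use. Then
$$\|\Sigma_\theta-\Sigma^0_\theta\|_F\le\mathbb E\big[(|Y|^2+|Y^0|^2)\mathbf 1_{Y\ne Y^0}\big]\le CN\sqrt{\eta_\theta}\le1/N .$$
In particular the sparse law belongs to $\mathcal P(\mathbf G,s,\lambda)$.

Suppose that an estimator has squared error at most $r$ with probability $0.9$ on this class. In the ideal model, it is within $\sqrt r+1/N$ of $\Sigma_\theta^0$ with probability at least $0.88-200N^{-7}>1/2$. Now (A.6) gives $r\ge c\lambda d/\sqrt N$ in both norms, and (A.7) gives $r\ge cd^{3/2}/\sqrt N$ in Frobenius norm. $\square$

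### A.7 Proof of Theorem 5

*Upper bounds.* By the matrix Bernstein inequality (Vershynin, 2018, Section 5.4), with probability at least $0.99$,
$$\|S-\Sigma\|_2\le C\Big(\sqrt{\frac{\lambda d\log n}N}+\frac{d\log n}N\Big).\tag{A.8}$$
The hypotheses give $d\log n/N\le Cs\sqrt{\log n/N}\le C$. The operator bound now follows from Theorem 3. The Frobenius bound follows from Theorem 1 and (A.4), since $N\ge d$.

*Lower bound in operator norm.* Let $k=\lfloor s/2\rfloor$ and $b=\lceil12\sqrt{N/\log n}\rceil$. Then $k/b\le1/24$ and $kb\le N$. Reserve one coordinate. Among the others, form $k$ groups of $b$ slots, each slot containing $q=\lfloor(n-1)/(kb)\rfloor\ge n^{1/3}$ coordinates.

The parameter $\theta\in\{1,\dots,q\}^{kb}$ marks one coordinate in each slot. Choose one slot uniformly in each group, and let $V$ be the sum of the $k$ marked basis vectors so obtained. For $X=\xi(\sqrt\lambda/2,V)$,
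$$\Sigma=ff^\top+(0\oplus\operatorname{Cov}V),\qquad f=(\sqrt\lambda/2,\ \mathbb EV),\qquad\operatorname{Cov}V\preceq I/b .$$
Thus $\|\Sigma\|_F\le\lambda/4+k/b+\sqrt{k/b}\le\lambda$, and the law is in the class.

Reveal $\xi$. If $V_g$ and $V_g'$ are independent copies of the signal in group $g$, the divergence of that group from pure noise is at most $\log\mathbb Ee^{\langle V_g,V_g'\rangle}\le2/b$. The total divergence is at most $2Nk/b\le(kb\log q)/24$.

In each slot, select the largest entry of the first column of $\widehat\Sigma$. A wrong selection costs at least $\lambda/(8b^2)$ in squared error. By Lemma 2, $\|\widehat\Sigma-\Sigma\|_2^2\ge\lambda k/(32b)$ with probability at least $1/2$.

*Lower bound in Frobenius norm.* Let $b=\lceil(C_1N/k)^{1/4}\rceil$ for a large absolute constant $C_1$, so that $b^4\ge C_1k^2$. Put $m=kb$ and $\beta=1/(2\sqrt k)$. Let $\theta$ be uniform on $\{\pm\beta\}^{m\times m}$, and split $\mathbb R^m$ into $k$ groups of size $b$.

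We define $X=(U,V)\in\mathbb R^{2m}$. Independently in each group, $U$ is a uniform signed basis vector. Put $y=\sin(\theta U)$, coordinatewise. Given $U$, independently in each group, $V$ is $\pm e_j$, with $j$ uniform and a sign of mean $y_j$. This law is symmetric and $s$-sparse, and
$$\mathbb EV_jU_l=b^{-2}\sin(\theta_{jl})\cos^{k-1}\beta .\tag{A.9}$$
This entry has the sign of $\theta_{jl}$ and modulus at least $c\beta/b^2$.

Let $(U',V',y')$ be an independent copy given $\theta$. Let $t_+$ and $t_-$ count the groups in which $U'$ equals $U$ and $-U$, respectively. Then $t=t_++t_-$ is $\mathrm{Bin}(k,1/b)$. Averaging over a row of $\theta$,
$$\varrho:=\mathbb E_\theta\,y_jy_j'=\tfrac12\cos^{2(k-t)}\!\beta\,\big(\cos^{t_-}2\beta-\cos^{t_+}2\beta\big),\qquad|\varrho|\le t\beta^2 .$$

We first check membership in the class. We have $\mathbb EUU^\top=I/b$ and $\mathbb EVV^\top\preceq I/b+b^{-2}\mathbb Eyy^\top$. Since the rows of $\theta$ are independent,
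$$\mathbb E_\theta\|b^{-2}\mathbb Eyy^\top\|_F^2\le b^{-4}(m+m^2\mathbb E\varrho^2)\le\frac{2k}{b^3}+\frac{k^2}{b^4}\le3C_1^{-3/4}.$$
For $C_1$ large, at least $99\%$ of the parameters therefore give $\|\Sigma\|_2\le1$. For these, $\|\Sigma\|_F^2\le\operatorname{tr}\Sigma\le d$.

We next bound the divergence. Let $\phi_x$ be the density of $\mathcal N(x,I_b)$, and $\psi$ its average over the signed basis vectors. For two such vectors, put $\kappa(x,x')=\int\phi_x\phi_{x'}/\psi$. Since $\psi\ge e^{-1/2}\phi_0$, we have $0\le\kappa\le5$. The average of $\kappa$ in either argument is $1$.

By sign symmetry, $\kappa(\varepsilon e_j,\varepsilon'e_{j'})$ does not depend on the signs if $j\ne j'$. If $j=j'$, it equals $\kappa_0+\kappa_1\varepsilon\varepsilon'$, with $|\kappa_1|\le5/2$. Hence
$$\mathbb E\big[\kappa(V_g,V_g')\mid U,U',\theta\big]=1+\kappa_1b^{-2}\sum_{j\in g}y_jy_j' .$$
Different groups use different rows of $\theta$. Taking $P_0=\psi^{\otimes2k}$, we obtain
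$$\begin{aligned}1+\mathbb E_\theta\chi^2(P_\theta\|P_0)&=\mathbb E\Big[(1+\kappa_1\varrho/b)^k\prod_g\kappa(U_g,U_g')\Big]\\&\le\mathbb E\Big[e^{t/b}\prod_g\kappa(U_g,U_g')\Big]\le\Big(1+\frac5b(e^{1/b}-1)\Big)^k\le e^{10k/b^2}.\end{aligned}$$
Thus $N\,\mathbb E\,\mathrm{KL}(P_\theta\|P_0)\le10Nk/b^2\le(m^2\log2)/24$ for $C_1\ge350$. By Lemma 2 and (A.9), with probability at least $1/2$,
$$\|\widehat\Sigma-\Sigma\|_F^2\ge c\,m^2\beta^2/b^4\ge c\,s^{3/2}/\sqrt N .$$
Discarding $1\%$ of the parameters leaves a failure probability above $0.1$. $\square$

### A.8 Proof of Theorem 6

*(a)* By (A.8), $\|S\|_2\le C$ with probability at least $0.99$. Given this, Gaussian and sub-exponential tails show that all entries of $\widetilde S-I-S$ are at most $t=C\sqrt{\log n/N}$ in modulus, with probability at least $0.99$. Then
$$\|\widehat\Sigma_L-S\|_F^2\le\sum_{j,l}\min(S_{jl}^2,4t^2)\le2t\sum_{j,l}|S_{jl}|\le2ts\operatorname{tr}S\le4tsd .$$
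Conclude with (A.4).

*(b)* Suppose that such an estimator exists. Fix $0<\gamma<\min(\eta,1/2-\alpha)$. Given a graph on $\nu$ vertices, put
$$N=\lfloor\nu/\log\nu\rfloor,\quad\pi=\frac{\lceil\nu^{1/2-\gamma}\rceil}\nu,\quad\mu=\frac1{\log N},\quad k=\mu^2s,\quad m=\lceil k/\pi\rceil,\quad L=\lceil1/\pi\rceil .$$
Then $\pi=N^{-1/2-\gamma+o(1)}$, $m\le N$ and $\pi k\to0$.

*Construction of the sample.* Draw without replacement $m$ row vertices, $N$ column vertices and $N$ test vertices. If a clique is present, their membership indicators are within $O(N/\nu)$ in total variation of independent Bernoulli($\pi$) variables (Diaconis and Freedman, 1980). We may treat them as such. Let $B_1$ be the set of rows in the clique, and $\zeta_{1i}$ the indicator of column $i$.

We make the edges Gaussian as in Ma and Wu (2015). Let $\phi$ be the standard normal density, and $f_1$ the density of $\mathcal N(\mu,1)$ conditioned on $|x|\le\frac12\log N$. For large $N$, $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. For each row and column, draw from $f_1$ if they are adjacent, and from $f_0$ otherwise. In the planted case, up to $o(1)$ in total variation, column $i$ is now $\mu\zeta_{1i}\mathbf 1_{B_1}$ plus standard Gaussian noise.

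Generate $L-1$ independent copies $(B_\ell,(\zeta_{\ell i})_i)$ of $(B_1,(\zeta_{1i})_i)$, and add the corresponding signals. Multiply each column by a random sign, and append $n-m$ rows of noise. Given the sets $B_\ell$, we obtain a sample from (1.1) with
$$X=\xi\mu\sum_{\ell=1}^L\zeta_\ell\mathbf 1_{B_\ell}.$$

*The law is in the class.* With probability $1-o(1)$, every $|B_\ell|$ lies in $[k/2,2k]$, and every row lies in at most $\log N$ of these sets. Conditioning each trajectory on $\sum_\ell\zeta_\ell\le\log N$ changes the law of the sample by $o(1)$. Let $\Sigma$ be the covariance of the conditioned law. Under this law,
$$\pi/2\le\mathbb E\zeta_\ell\le2\pi,\qquad|X_j|\le1,\qquad\mathbb E|X_j|\le2\pi,\qquad\|X\|_{\ell_1}\le2k ,$$
where $X_j$ denotes a coordinate. Moreover $X$ has at most $2k\log N\le s$ non-zero entries.

The entries of $\Sigma$ are non-negative and its row sums are at most $4\pi k\le1$. Hence the law belongs to $\mathcal P(I_n,s,1)$. Also $\Sigma_{jj'}\ge\mu^2\pi/2$ whenever $j$ and $j'$ lie in a common $B_\ell$.

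*The estimator locates $B_1$.* Call a row $j\le m$ good if
$$\sum_{j'}(\widehat\Sigma-\Sigma)_{jj'}^2\le\frac k4\Big(\frac{\mu^2\pi}8\Big)^2 .$$
When the estimator meets its guarantee, at most $mN^{\gamma-\eta+o(1)}$ rows are not good. Each row lies in at most $\log N$ sets, and each set has at least $k/2$ rows. So only $o(L)$ sets contain no good row.

The $L$ planted structures are exchangeable, and both $\Sigma$ and the sample depend on them symmetrically. Therefore $B_1$ contains a good row with probability at least $0.9-o(1)$.

Put $F_j=\{j'\le m:\widehat\Sigma_{jj'}\ge\mu^2\pi/4\}$. In a good row, at most $k/4$ entries have error at least $\mu^2\pi/8$. For a good $j\in B_1$, the bound on the row sums then gives
$$|F_j\cap B_1|\ge k/4,\qquad|F_j|\le k/4+32k/\mu^2\le33s .$$

*The test.* Declare a clique if, for some $j\le m$ with $|F_j|\le33s$, some test vertex has at least $|F_j|/2+k/16$ neighbours in $F_j$. The edges at test vertices have not been used before.

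Without a clique, Hoeffding's inequality bounds the probability of this event by $N^2e^{-ck^2/s}\to0$. With a clique, some test vertex belongs to it with probability $1-o(1)$. For a good $j\in B_1$, its expected number of neighbours in $F_j$ is at least $|F_j|/2+k/8$, and Hoeffding's inequality applies again. The error probabilities sum to at most $0.1+o(1)$, which contradicts Assumption 2. $\square$

### A.9 Proof of Corollary 1

Let $\hat v$ be a leading eigenvector of $\widehat\Sigma$. The Davis–Kahan theorem, in the form of Yu, Wang and Samworth (2015), gives $\sin\angle(\hat v,v)\le16\|\widehat\Sigma-\Sigma\|_2/\lambda$. This proves the upper bounds.

In the first family of Section A.6, the ideal covariance has largest eigenvalue $\rho\ge\lambda/4$, and its other eigenvalues are at most $\mu^2\le1/16$. Its leading eigenvector is proportional to
$$\Big(\frac{\sqrt\lambda}2,\ \frac\rho{\rho-\mu^2}\,h\Big).$$
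After normalization, the last $m$ coordinates have signs $\theta$ and modulus at least $\mu^2/\sqrt\lambda$. Passing to the sparse model keeps the gap above $\lambda/8$ and moves the eigenvector by $O(1/(\lambda N))$.

In the first family of Section A.7, $\langle V,\mathbb EV\rangle$ is constant, so $f/|f|$ is the leading eigenvector. The gap is at least $\lambda/4-1/b$. The marked coordinates are at least $1/(b\sqrt\lambda)$, and the other coordinates of the slots vanish.

In both cases the first coordinate is at least $1/\sqrt2$. If $\hat v$ is given a non-negative first coordinate and $\sin^2\angle(\hat v,v)\le r\le1/8$, it follows that $|\hat v-v|^2\le2r$. Now decode $\theta$ from $\hat v$ instead of the first column of $\widehat\Sigma$. The same applications of Lemma 2 give $r\ge cm\mu^4/\lambda$ and $r\ge ck/(b\lambda)$, which are the stated rates. $\square$
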